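# The Limits of Fixing Take-All Strata under Many Variance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stratified samples are often designed by ignoring the stratum sizes, permanently declaring some overfull strata to be take-all, and solving again. For nested variance constraints on one variable this is exact, provided minimum sample sizes are retained. We determine, up to logarithmic factors, how well the method can work without nesting, for $N$ strata and real-valued sample sizes. With several variables, every randomized rule that sees only the bounds, solutions, binding constraints and multipliers can be forced to take $\Omega(N^{1/3}/\log^{4/3}N)$ times the optimal sample in expectation. Deterministic rules that see only the bounds and solutions lose a factor $\Omega(N^{1/3})$ even with one variable. We give a randomized rule whose expected loss is at most a factor $2N^{1/3}$.

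**Key words:** sample design, take-all strata, nested constraints, variable fixing, lower bounds

## 0. Introduction

A survey with many reliability requirements usually has some strata that must be enumerated completely. Finding them is part of the design problem. The customary method allocates the sample as though stratum sample sizes had no upper bounds, for instance with the algorithm of Bethel or Chromy [B], [C]. It then fixes the overfull strata at their sizes and repeats. This is done in current software [R].

For one constraint, this variable fixing is well understood [BH], [W1], [W2]. Glassbrenner [G] treated nested constraints on one variable and produced a list of points containing the optimum. That paper ends with a conjecture that would shorten the list by fixing an overfull stratum in advance.

The nested problem can be solved quickly without any list [HH], [SGH]. Variable fixing, however, makes sense for arbitrary constraints, so one can ask how far the idea behind the conjecture extends. There is reason for hope: whenever some strata are overfull, at least one of them can be fixed at no loss (Proposition 3). A careful choice among them might therefore work with no nesting at all.

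We show that no choice based on the output of the allocation algorithm can guarantee a good sample. With $N$ strata and several variables, the best worst-case ratio to the optimal sample size is $N^{1/3}$, up to logarithmic factors, with or without randomization. For deterministic rules that see only the bounds and allocations, the lower bound already holds for the problem of [G] with only the nesting hypothesis removed. The upper bounds need new rules, since the customary one can lose a factor of order $\sqrt N$. We also show that every rule loses at most $\sqrt h$ on a union of $h$ nested systems. We know of no earlier bounds of this kind that cover all rules.

Section 1 sets up the problem and Section 2 states the results. Section 3 contains preliminaries, and Sections 4 and 5 contain the proofs.

## 1. The Problem and its Relaxation

**Example 1** Suppose you have two strata, of sizes 120 and 1000, and want to minimize $n_1+n_2$ subject to

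$$300/n_1+300/n_2\le 4,\qquad 2\le n_1\le120,\qquad 300\le n_2\le 1000 .$$

The conjecture in [G] concerns the listed points that impose no stratum bound with equality. It says that if all of them overfill stratum 1, then stratum 1 is at a bound in the optimum. Here the only such point is $(150,150)$, which overfills stratum 1. The optimum is $(100,300)$, so the conjecture is false. In the notation of [G], $pD=(2,2)$ and $c_1=2.5$, while the minimum $(3,1)$ is $pE$ for $E=\{\{2\},\{1,2\}\}$.

This is a familiar difficulty with two-sided bounds [W2, Section 4.4]. It disappears if the minimum sample sizes are kept and only the upper bounds are dropped. We always relax the problem in that way.

In general, let stratum $i$ have size $M_i$ and minimum sample size $m_i$. Let $\sigma_{ji}$ be the standard deviation in stratum $i$ of the variable in constraint $j$, taken to be zero outside that constraint's domain. Put $a_{ji}:=(M_i\sigma_{ji})^2$ and $c_j:=\mathrm{var}_j+\sum_i a_{ji}/M_i$, where $\mathrm{var}_j$ is the permitted variance of the Horvitz-Thompson estimator.

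**The Problem** Let $a_{ji}\ge0$ and $0\le m_i<M_i$. Minimize $n_1+\dots+n_N$ over positive real numbers subject to

$$\sum_i a_{ji}/n_i\le c_j\ \text{ for all } j,\qquad m_i\le n_i\le M_i\ \text{ for all } i .$$

We assume that the census $n=M$ is feasible, and that every stratum has $m_i>0$ or some $a_{ji}>0$.

**Defn** A set of variance constraints is *univariate* if it has the form $\sum_{i\in A}a_i/n_i\le c_A$, for $A$ in a collection $C$ of domains, with the same numbers $a_i>0$ throughout. It is a *hierarchy* if, in addition, any two members of $C$ are disjoint or one contains the other.

The problem in [G] is univariate, and its nested collections give hierarchies.

**The Restricted and Relaxed Problems** Let $F$ be a set of strata. Call its members *fixed* and the other strata *free*. The Restricted Problem adds to the Problem the conditions $n_i=M_i$ for $i\in F$. The Relaxed Problem adds the same conditions and drops the bounds $n_i\le M_i$ for $i\notin F$.

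In the variables $x_i=1/n_i$, both problems have linear constraints and a bounded region. The objective is strictly convex and tends to infinity as any $x_i\to0$. So each has a unique solution. We write $q^F$ for the restricted solution and $n^F$ for the relaxed one. Stratum $i$ is *overfull* if $n^F_i>M_i$.

**Defn** A *rule* starts with $F=\emptyset$. In each round it is shown $n^F$. If no stratum is overfull, it outputs $n^F$. Otherwise it adds a nonempty set of overfull strata to $F$. Its choice may depend on $N$, the bounds $m_i$ and $M_i$, all solutions shown so far and, if the rule is *randomized*, on coin tosses. An *informed* rule is also shown, in each round, the variance constraints that hold with equality at $n^F$ (the *binding* constraints) and their Lagrange multipliers.

Every rule outputs a feasible sample after at most $N$ choices. The *customary rule* fixes all overfull strata in every round.

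**Notation** For a vector $z$ and a set $S$ of strata, $z(S):=\sum_{i\in S}z_i$. We put $g(F):=\sum_{i\notin F}q^F_i$, so that $\mathrm{OPT}:=g(\emptyset)$ is the optimal sample size. The *ratio* of a rule on an instance is its expected total output divided by OPT.

## 2. Statement of the Results

**Theorem 1** Let $k$ be a perfect square with $\sqrt k\ge4H$, where $H:=1+\ln k$. For every randomized informed rule there is an instance, with $k$ variance constraints and at most $53Hk^{3/2}$ strata, on which its ratio is at least $\sqrt k/(12H)$. Hence its worst ratio on instances with at most $N$ strata is $\Omega(N^{1/3}/\log^{4/3}N)$.

These instances use a different variable in each constraint. For deterministic rules, one variable is enough.

**Theorem 2** Let $D\ge6$ be an integer. For every deterministic rule that is not informed, there is a univariate instance with $D^3+D+1$ strata on which its ratio is at least $D/12$.

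Two rules show that the exponent $1/3$ is correct. Each has a threshold $\theta$. Call a round *wide* if more than $\theta$ strata are overfull, and *narrow* if at least one but at most $\theta$ are. In a wide round, both rules fix all overfull strata.

**Rule R** Let $\theta:=N^{1/3}$. In a narrow round, fix one overfull stratum $i$, chosen with probability proportional to $1/M_i$.

**Rule A** Let $L:=\lceil\log_2N\rceil$ and $\theta:=N^{1/3}/(L+1)^{4/3}$. Give each stratum an account, initially zero. In a narrow round, increase the accounts of all overfull strata equally until the account of one of them, say $i$, equals $M_i$. Fix that stratum.

The narrow steps are borrowed from the vertex cover algorithms of Pitt [P] and of Bar-Yehuda and Even [BE], respectively.

**Theorem 3** On every instance with $N$ strata, Rule R has ratio at most $2N^{1/3}$, and Rule A has ratio at most $1+2N^{1/3}(L+1)^{2/3}$.

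The last theorem shows that bad instances must be far from nested.

**Theorem 4** Suppose the variance constraints form a union of $h$ hierarchies, possibly on different variables. Then every rule has ratio at most $\sqrt h$.

For $h=1$ this is a corrected form of the conjecture in [G]: a stratum that is overfull in our Relaxed Problem is take-all in the optimum. That case is essentially known from the theory of polymatroids [F]. A single constraint is a hierarchy, so Theorem 1 shows that no rule improves $\sqrt h$ by more than a factor $O(\log h)$ when the variables may differ.

The lower bounds concern rules as defined above. They do not apply to algorithms that release fixed strata or inspect nonbinding constraints. The Problem itself is a convex program.

## 3. Preliminaries

**Prop 1** A feasible point $n$ of the Relaxed Problem equals $n^F$ if and only if there are multipliers $\lambda_j\ge0$, zero on the nonbinding constraints, such that

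$$n_i=\max\Big(m_i,\ \sqrt{\textstyle\sum_j\lambda_ja_{ji}}\Big)\quad\text{for all } i\notin F .$$

The same holds for the Restricted Problem and $q^F$, with the right side truncated at $M_i$.

**Proof** These are the Karush-Kuhn-Tucker conditions in the variables $x_i=1/n_i$. They are necessary and sufficient because the objective is convex and the constraints are linear. □

**Prop 2** Let $y$ be feasible for the Problem, and let $z$ be $n^F$ or $q^F$. Then

$$\sum_{i\notin F}z_i^2/y_i\ \le\ \sum_{i\notin F}z_i\ \le\ \sum_{i\notin F}y_i .$$

**Proof** Raise $y_i$ to $M_i$ for $i\in F$. The resulting point is feasible for the problem that $z$ solves, which gives the second inequality. In the variables $x_i$, the derivative of the objective at $z$ toward this point is nonnegative. That is, $-\sum_{i\notin F}z_i^2(1/y_i-1/z_i)\ge0$. □

**Cor** If $F\subseteq F'$, then $g(F')\le g(F)-q^F(F'\setminus F)$.

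**Proof** Apply Proposition 2 to $F'$, with $z=q^{F'}$ and $y=q^F$. □

**Prop 3** If $n^F$ has an overfull stratum, then some overfull stratum $i$ has $q^F_i=M_i$.

**Proof** Suppose not. For small $\varepsilon>0$, the point $(1-\varepsilon)q^F+\varepsilon n^F$ satisfies all the bounds. By convexity it satisfies the variance constraints. Its total is at most that of $q^F$, and it differs from $q^F$. This contradicts uniqueness. □

The strata supplied by Proposition 3 can change as $F$ grows. The next proposition limits their total size. Its proof uses the dyadic argument of the classical Rademacher-Menshov inequality.

**Prop 4** Let $\emptyset=F_0\subseteq\dots\subseteq F_T$ with $T<2^L$. Put $z^t_i:=\sqrt{q_i^{F_t}}$ for $i\notin F_t$, and $z_i^t:=0$ otherwise. Then

$$\sum_i\max_t\,(z^t_i)^2\le(L+1)^2\,\mathrm{OPT}.$$

**Proof** Let $s<t$. By Proposition 2 with $y=q^{F_s}$,

$$\sum_i(z_i^t-z_i^s)^2\le\sum_{i\notin F_s}\frac{\big((z_i^t)^2-(z_i^s)^2\big)^2}{(z_i^s)^2}\le g(F_t)-2g(F_t)+g(F_s)=g(F_s)-g(F_t).$$

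Fix $0\le l<L$, and consider the intervals $[r2^l,(r+1)2^l]\subseteq[0,T]$ with $r$ an integer. The squared increments of $z_i$, summed over these intervals and all $i$, total at most OPT.

Each $z_i^t$ is $z_i^0$ plus at most one such increment for each $l$. By the Cauchy-Schwarz inequality, $\max_t(z_i^t)^2$ is at most $L+1$ times the sum of $(z^0_i)^2$ and all these squared increments of $z_i$. Now sum over $i$. □

**Prop 5** Suppose all $m_i=0$, and let some of the constraints form a hierarchy with domains $C$ and coefficients $a_i$. Let $q$ solve the Problem on the strata in $\cup C$ under these constraints alone, and put $q_i:=0$ elsewhere. Let $\lambda$ be multipliers for $n^F$ in the full Relaxed Problem, and put $\mu_i:=\sum_{A\in C:\,i\in A}\lambda_A$. Then

$$\min(M_i^2,\,a_i\mu_i)\le q_i^2\quad\text{for all } i\notin F .$$

**Proof** Let $\lambda'$ be multipliers for $q$, with corresponding sums $\mu'_e$. Then $q_e^2=\min(M_e^2,a_e\mu'_e)$ for all $e$. Suppose the claim fails at $i$. Then $\mu'_i<\mu_i$.

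Let $A\in C$ be the smallest domain with $i\in A$ and $\lambda_A>0$. Then $\mu_e\ge\mu_i$ for all $e\in A$. Let $B_1,\dots,B_r$ be the maximal domains $B\subseteq A$ with $i\notin B$ and $\lambda'_B>0$. They are disjoint. Put $E:=A\setminus(B_1\cup\dots\cup B_r)$.

A domain $B$ with $\lambda'_B>0$ that meets $E$ either contains $A$ or lies inside $A$. In both cases it contains $i$. So $\mu'_e\le\mu'_i<\mu_e$ for all $e\in E$. Free strata satisfy $(n^F_e)^2\ge a_e\mu_e$, and fixed strata have $n_e^F=M_e$. Hence $q_e\le n^F_e$ on $E$, strictly at $i$. Since $A$ is binding at $n^F$ and each $B_l$ is binding at $q$,

$$c_A-\sum_l c_{B_l}\ \le\ \sum_{e\in E}a_e/n^F_e\ <\ \sum_{e\in E}a_e/q_e\ \le\ c_A-\sum_l c_{B_l}.$$

This is a contradiction. □

## 4. Proof of the Lower Bounds

In both constructions, groups of strata become overfull one after another. Each group hides a small set of *keys*, and there is a cheap feasible sample in which the other members are far from take-all. The group stays overfull until its keys are fixed, and the keys look exactly like the other members.

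A randomized rule can find the keys while some other members are still free. These leftovers cannot all keep large sample sizes, by Proposition 2. The profile $f$ below lets them shrink without any earlier constraint becoming binding again.

**Proof of Theorem 1**

*The instance.* Put

$$p:=\frac1{50H},\qquad \tau:=\lceil50H^2\rceil,\qquad K:=\lceil\tau\sqrt k/H\rceil .$$

Take groups $G_1,\dots,G_k$, each consisting of $K$ strata of size 1, and a stratum $0$ of size $2K\sqrt k$. This gives $kK+1\le53Hk^{3/2}$ strata. All $m_i$ are zero. Choose a set $T_r\subseteq G_r$ of $\tau$ keys in each group.

Define $f(0):=1.1$, and $f(d):=1/(2\sqrt{|d|})$ for integers $d\ne0$. We will use

$$\frac{\sqrt\Delta}{2}\le\sum_{d=1}^{\Delta}f(d)\le\sqrt\Delta,\qquad\sum_{d=1}^kf(d)^2\le \frac H4 .$$

With $r$ ranging over $1,\dots,k$, put

$$\Phi_s(n):=\frac{Kk}{n_0}+\frac1K\sum_rf(r-s)^2\sum_{i\in G_r}\frac1{n_i},$$

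$$Z_s:=\sqrt k+\sum_{r>s}f(r-s),\qquad\gamma_s:=Z_s+\sum_{r\le s}f(r-s)^2 .$$

Define $B_k,\dots,B_1$, in that order, by $B_t:=20\sqrt k\,\big(7H+3\tau\sum_{r>t}B_r\big)$. For $s=1,\dots,k$, constraint $s$ is

$$\Phi_s(n)+\sum_{r<s}B_r\sum_{i\in T_r}\Big(\frac1{n_i}-1\Big)\le\gamma_s. \tag{1}$$

Moving the constants to the right puts it in the form required by the Problem.

*A cheap sample.* Take all of stratum 0 and all of every key, and take $4H/\sqrt k\le1$ from every other stratum. The left side of (1) is then at most

$$\frac{\sqrt k}2+\Big(1.21+\frac H2\Big)\frac{\sqrt k}{4H}<\sqrt k\le\gamma_s .$$

Therefore

$$\mathrm{OPT}\le2K\sqrt k+4HK\sqrt k+k\tau\le7HK\sqrt k. \tag{2}$$

*The relaxed solutions.* Given $F$, let $\ell_r$ be the fraction of $G_r$ that is free. Say that $F$ is *in phase* $t$ if

- $F\subseteq G_1\cup\dots\cup G_t$ and $T_t\not\subseteq F$;
- $T_r\subseteq F$ and $\ell_r\le p$ for all $r<t$.

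For such $F$, let $w$ solve the linear equation

$$(w-1)Z_t=\sum_{r\le t}\ell_rf(r-t)\big(f(r-t)-w\big). \tag{3}$$

Explicitly,

$$w-1=\frac{\sum_{r\le t}\ell_rf(r-t)\,(f(r-t)-1)}{Z_t+\sum_{r\le t}\ell_rf(r-t)} .$$

The numerator lies between $-p\sqrt k$ and $0.11$, and the denominator is at least $\sqrt k\ge4$. So $1-p\le w\le1.03$. Define $n$ by

$$n_0:=K\sqrt k/w,\qquad n_i:=f(r-t)/w\ \ (i\in G_r\setminus F),\qquad n_i:=1\ \ (i\in F). \tag{4}$$

The strata that $n$ overfills are exactly the free members of $G_t$. We claim that $n=n^F$, and that only constraint $t$ is binding.

For $s\le t$ the key terms in (1) vanish. Equation (3) says that $\Phi_t(n)=\gamma_t$. The multiplier $K/w^2$ on constraint $t$ gives the free coordinates of (4). By Proposition 1, it remains to show that the other constraints hold strictly.

*Later constraints.* Let $s>t$. Every stratum in a group has $1/n_i\le3\sqrt k$, so

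$$\Phi_s(n)\le1.03\sqrt k+3\sqrt k\,(1.21+H/2)\le7H\sqrt k .$$

The keys in groups before $G_t$ contribute zero to (1). Those in groups after $G_t$ contribute at most $3\tau\sqrt k\sum_{r>t}B_r$. No key in $G_t$ makes a positive contribution. At least one of them is free, and it contributes $B_t(w/1.1-1)\le-B_t/20$. So the left side of (1) is at most $0<\gamma_s$.

*Earlier constraints.* Let $s<t$. Put $\Delta:=t-s$, $\varphi_r:=f(r-s)$ and $\psi_r:=f(r-t)$. Substituting (4) gives

$$\Phi_s(n)-\gamma_s=-\sum_{s<r\le t}(\varphi_r-\varphi_r^2)+\sum_{r\le t}\ell_r\varphi_r^2\Big(\frac w{\psi_r}-1\Big)+\Big[(w-1)\sqrt k+\sum_{r>t}\varphi_r\Big(\frac{w\varphi_r}{\psi_r}-1\Big)\Big].$$

The first term is at most $-\sqrt\Delta/4$, because $\varphi_r\le1/2$ there. In the second term, the summand with $r=t$ is at most zero.

For $r>t$ we have $\varphi_r\le\psi_r$, and telescoping gives $\sum_{r>t}(\psi_r-\varphi_r)\le\sqrt\Delta$. So the bracket is at most

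$$(w-1)\Big(\sqrt k+\sum_{r>t}\varphi_r\Big)\le(w-1)Z_t+p\sqrt\Delta .$$

By (3), $(w-1)Z_t\le0.11+1.1p+\sum_{r<t}\ell_r(\psi_r^2-w\psi_r)$. Combining these bounds and dropping the terms $-\ell_r\varphi_r^2$, we get

$$\Phi_s(n)-\gamma_s\le-\frac{\sqrt\Delta}4+p\sqrt\Delta+0.11+1.1p+\sum_{r<t}\ell_r\Big(\psi_r^2+w\,\frac{\varphi_r^2-\psi_r^2}{\psi_r}\Big). \tag{5}$$

Let $d:=|r-s|$. The quotient $(\varphi_r^2-\psi_r^2)/\psi_r$ is bounded as follows.

- For $r=s$, it is at most $2.42\sqrt\Delta$.
- For $s<r<t$, it is at most $\sqrt\Delta/(2d)$, since $1/\psi_r\le2\sqrt\Delta$.
- For $r<s$, it equals $\Delta/(2d\sqrt{d+\Delta})$, which is at most $\sqrt\Delta/(2d)$.

These bounds are positive and sum to at most $(2.42+H)\sqrt\Delta$. Also $\sum_{r<t}\psi_r^2\le H/4$, and $\ell_r\le p$ for $r<t$. Since $\Delta\ge1$ and $H\ge1$, inequality (5) gives

$$\Phi_s(n)-\gamma_s\le\sqrt\Delta\,\big(-0.14+p(4.6+1.28H)\big)\le\sqrt\Delta\,(-0.14+6pH)<0 .$$

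This proves the claim.

*Hiding the keys.* Following Yao's method [Y], choose the sets $T_r$ independently and uniformly, and condition on the rule's coin tosses. The run starts in phase 1.

Suppose it reaches phase $t$, and condition also on $T_1,\dots,T_{t-1}$. In phases up to $t$, the solution, the binding constraint and its multiplier are given by formulas that do not involve $T_t,\dots,T_k$. So the fixed part of $G_t$ runs through a predetermined chain $\emptyset=S_0\subset S_1\subset\cdots$, until it first contains $T_t$.

Let $S$ be the largest set in this chain with $|S|<(1-p)K$. The phase can end with $\ell_t>p$ only if $T_t\subseteq S$. This has probability at most

$$(1-p)^\tau\le e^{-H}=\frac1{ek}.$$

If it does not happen and $t<k$, the run enters phase $t+1$.

So with probability at least $1-1/e$, the rule fixes at least $(1-p)kK\ge0.98\,kK$ strata of size 1. By (2), its ratio, averaged over the keys, is at least

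$$\Big(1-\frac1e\Big)\frac{0.98\,kK}{7HK\sqrt k}\ge\frac{\sqrt k}{12H}.$$

Some choice of keys gives at least this average. Finally, for large $N$, the largest square $k$ with $53Hk^{3/2}\le N$ has $\sqrt k=\Omega((N/\log N)^{1/3})$. □

With one variable, a key cannot have a small coefficient in one constraint and a large one in another. In the next proof the keys instead get a domain of their own, which makes them imitate the other strata.

**Proof of Theorem 2**

*The instance.* Put $k:=D^2$, $\delta:=D^{-3}$, and $x_t:=1+(k+1-t)\delta$ for $1\le t\le k+1$. Put $U_t:=1/(x_t+D\delta)$. Then

$$1\le x_t\le1+1/D,\qquad D/2-x_t\ge1,\qquad 1/2\le U_t\le1 .$$

Define $\alpha_{k+1}:=2D$, and define $\alpha_k,\dots,\alpha_1$ by

$$\alpha_tD\delta=\alpha_{t+1}(D/2-x_{t+1}). \tag{6}$$

Thus $\alpha_{t+1}\le\alpha_t/D^2$. For each $t\le k$ choose an index $j_t\le D$. The strata are as follows.

| Stratum | Coefficient | Minimum | Size |
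|---|---|---|---|
| $e_{t,j}$, for $t\le k$, $j\le D$, $j\ne j_t$ | $1$ | $2/D$ | $U_t$ |
| the key $b_t:=e_{t,j_t}$, for $t\le k$ | $\alpha_t$ | $2/D$ | $U_t$ |
| $b_{k+1}$ | $\alpha_{k+1}$ | $2/D$ | $2$ |
| $d_j$, for $j\le D$ | $D^2$ | $D/x_1$ | $2D$ |

Put $P_t:=\sum_{s<t}\alpha_s/U_s$. By (6), the number

$$c:=P_t+\alpha_tx_t+\frac D2\sum_{s>t}\alpha_s$$

is the same for all $1\le t\le k+1$. The domains are:

- $B:=\{b_1,\dots,b_{k+1}\}$, with bound $c$;
- $A_{t,j}:=\{b_1,\dots,b_{t-1},d_j,e_{t,j}\}$ for $t\le k$ and $j\ne j_t$, with bound $P_t+(D+1)x_t$;
- $A_{t,j_t}:=\{b_1,\dots,b_{t-1},d_{j_t}\}$ for $t\le k$, with bound $P_t+Dx_t$.

The singleton $A_{1,j_1}$ merely repeats a minimum sample size, so it could be omitted.

*A cheap sample.* Take $U_t$ from $b_t$ for $t\le k$, take 1 from $b_{k+1}$, take $2D$ from each $d_j$, and take $2/D$ from every other stratum. Then $B$ is binding, and the sum over $A_{t,j}$ is at most $P_t+D$. So this sample is feasible, and

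$$\mathrm{OPT}\le(k+1)+2D^2+2k\le6D^2 .$$

*The relaxed solutions.* Let $t\le k$, and let $S\subseteq\{1,\dots,D\}$ with $j_t\notin S$. Let $F$ consist of all $e_{s,j}$ with $s<t$, together with the $e_{t,j}$ for $j\in S$. We claim that $n^F$ assigns

$$
\begin{aligned}
&1/x_t\ \text{ to each free } e_{t,j}, &&2/D\ \text{ to } b_{k+1}\text{ and each } e_{s,j}\text{ with } s>t,\\
&D/x_t\ \text{ to } d_j \text{ for } j\notin S,\quad &&D/x_{t+1}\ \text{ to } d_j\text{ for } j\in S .
\end{aligned}\tag{7}
$$

At this point $B$ is binding. Since $1/U_s+Dx_{s+1}=(D+1)x_s$ for every $s\le k$, each $A_{t,j}$ is binding, and each $A_{s,j}$ with $s<t$ is satisfied. For $s>t$, the keys $b_1,\dots,b_{s-1}$ contribute

$$c-\frac D2\sum_{r\ge s}\alpha_r=P_s-\alpha_s(D/2-x_s)\le P_s-2D .$$

The other members of $A_{s,j}$ contribute at most $D/2+Dx_1\le2D$. So (7) is feasible.

Put the multiplier $1/x_t^2$ on $A_{t,j}$ for $j\notin S$, the multiplier $1/x_{t+1}^2$ on $A_{t,j}$ for $j\in S$, and the multiplier $1/(\alpha_tx_t^2)$ on $B$. For $s>t$ we have $\alpha_s/(\alpha_tx_t^2)\le(2/D)^2$, so these multipliers leave $b_s$ at its minimum. They also give all the other values in (7). The claim follows from Proposition 1.

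*Hiding the keys.* Neither the bounds nor (7) depend on the indices $j_t$. The overfull strata in (7) are exactly the free $e_{t,j}$. Run the rule on the answers (7), passing from $t$ to $t+1$ once all of $e_{t,1},\dots,e_{t,D}$ are fixed. Let $j_t$ be an index fixed in the last round of stage $t$.

For this choice of keys, every answer given was the true relaxed solution. So the rule fixes all $kD$ strata $e_{t,j}$, and its output is at least $D^3/2$. Its ratio is at least $D/12$. □

**Example 2** In this construction keep only $j=1,2$, and take every $j_t=2$. Multiply the coefficient and both bounds of each of $b_1,\dots,b_{k+1}$ by a small $\varepsilon$. This multiplies their relaxed sample sizes by $\varepsilon$ and leaves the other sample sizes unchanged. There are now $N=2D^2+3$ strata, and $\mathrm{OPT}\le7D$. The customary rule fixes every $e_{t,1}$, so its ratio is at least $D/14=\Omega(\sqrt N)$. Rules R and A therefore have a smaller worst-case exponent than the customary rule.

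## 5. Proof of the Upper Bounds

Throughout this section, $y:=q^\emptyset$ is the optimal sample.

**Proof of Theorem 3** Suppose a wide round fixes the set $S$. By the Cauchy-Schwarz inequality and Proposition 2,

$$M(S)\le n^F(S)\le\Big(y(S)\sum_{i\notin F}(n_i^F)^2/y_i\Big)^{1/2}\le\sqrt{y(S)\,\mathrm{OPT}} .$$

There are at most $N/\theta$ wide rounds, and their sets are disjoint. By Cauchy-Schwarz again, the strata fixed in wide rounds have total size at most $\sqrt{N/\theta}\;\mathrm{OPT}$.

For the final set $F^*$ we have $n^{F^*}=q^{F^*}$. So the strata left free contribute $g(F^*)\le\mathrm{OPT}$. It remains to treat the narrow rounds.

*Rule R.* In a narrow round, let $V$ be the set of overfull strata and put $W:=\sum_{i\in V}1/M_i$. The expected size of the stratum fixed is $|V|/W\le\theta/W$.

The stratum $i$ of Proposition 3 is chosen with probability $1/(M_iW)$. By the corollary to Proposition 2, this choice lowers $g$ by at least $M_i$, and no choice in any round raises $g$. So the expected decrease of $g$ in this round is at least $1/W$.

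Summing over the rounds, the expected total size fixed in narrow rounds is at most $\theta\,(\mathrm{OPT}-\mathbb E\,g(F^*))$. Since $\theta\ge1$, the ratio is at most $\theta+\sqrt{N/\theta}=2N^{1/3}$.

*Rule A.* Let $\delta_t$ be the common increase of the accounts in narrow round $t$. The strata fixed in narrow rounds have total size at most the sum of all the accounts, which is at most $\theta\sum_t\delta_t$.

Charge $\delta_t$ to the stratum given by Proposition 3 in that round. A stratum $i$ is charged at most $M_i$ in all, since its account never exceeds $M_i$. Apply Proposition 4 to the at most $N$ sets $F$ at which a choice is made. Every charged stratum has $M_i=\max_t(z_i^t)^2$, so $\sum_t\delta_t\le(L+1)^2\,\mathrm{OPT}$. The ratio is at most

$$1+\sqrt{N/\theta}+\theta(L+1)^2=1+2N^{1/3}(L+1)^{2/3}.\qquad\square$$

**Proof of Theorem 4** Rewrite each positive minimum as a singleton constraint $a_i/n_i\le a_i/m_i$ of the first hierarchy. If a singleton then occurs twice, keep the stronger constraint. This changes no solution, so we may assume all $m_i=0$. Let $q^{(1)},\dots,q^{(h)}$ be the points of Proposition 5 for the $h$ hierarchies.

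Let $o$ be the output of any run. For each $i$, some $F$ in the run has $i\notin F$ and $o_i=\min(M_i,n^F_i)$. By Proposition 1, $(n_i^F)^2=\sum_la_i^{(l)}\mu_i^{(l)}$, with one term for each hierarchy. Proposition 5 then gives

$$o_i^2\le\sum_l\min\big(M_i^2,\,a_i^{(l)}\mu_i^{(l)}\big)\le\sum_l\big(q_i^{(l)}\big)^2 .$$

The point $y$ is feasible for each hierarchy alone. So Proposition 2 gives $\sum_i(q_i^{(l)})^2/y_i\le\mathrm{OPT}$ for each $l$. Therefore

$$\sum_io_i\le\Big(\sum_iy_i\cdot\sum_io_i^2/y_i\Big)^{1/2}\le\sqrt h\;\mathrm{OPT}.\qquad\square$$

**Remark on the proofs** In both constructions the census satisfies every variance constraint strictly, so the permitted variances are positive. The stratum sizes are rational and do not depend on the keys. Multiplying all $m_i$, $M_i$ and $a_{ji}$ by a common factor at the outset makes the sizes large integers and leaves the arguments unchanged. The coefficients do vary over an exponentially wide range. The theorems are worst-case statements, and we make no claim about the loss in a typical survey.

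Our lower bound for randomized rules uses several variables. We have not proved it for one.

**Conjecture** Every randomized rule that is not informed has worst ratio at least $N^{1/3-o(1)}$ on univariate instances with at most $N$ strata.
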